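\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thk}{\operatorname{th}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\textbf{\Large The ball is the hardest tumor to cure\\[1mm]
in the thin-interface limit of a prostate cancer model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
Systemic drugs reach a whole tumor at once, while a tumor that is short of nutrient can take a very complicated shape. We determine the worst effect that shape can have on the cost of a cure in the phase-field model of prostate cancer of Colli, Gomez, Lorenzo, Marinoschi, Reali and Rocca. We work in the whole space, in the bistable regime, and in the limit of a thin interface. The tumor is assumed to deplete the nutrient, and the maximal cytotoxic effect to exceed the net proliferation rate. The cost charges for the treatment time and for the two drugs, cytotoxic and antiangiogenic, and is convex in the latter. Although the system does not preserve order, we prove that any bounded tumor whose boundary has measure zero costs at most as much to cure as the ball with the same inradius. Equality holds only for the ball, whose cost we compute explicitly. The upper bound is achieved by a protocol that depends on the tumor only through its inradius, supplemented by tumor-dependent pulses of arbitrarily small cost. We deduce a necessary and sufficient condition for all such tumors to be curable with a bounded total cytotoxic dose. In an explicit range of parameters this condition holds for the combined therapy, whereas the dose needed in cytotoxic monotherapy grows at least linearly with the inradius.

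\section{Introduction}

Two kinds of drugs have been considered for the chemotherapy of advanced prostate cancer. Cytotoxic drugs attack tumor cells directly, and antiangiogenic drugs reduce the supply of nutrient. The clinical evidence on their combination is mixed; see the accounts in Refs.~\cite{C1,C2}. The geometry of the tumor adds to the difficulty, because a starved tumor may split into fingers and fragments that are better fed than a compact mass \cite{C1,Cristini}.

Colli et al.\ \cite{C1} described these effects by an Allen--Cahn equation for the tumor coupled with a reaction-diffusion equation for the nutrient. In Ref.~\cite{C2} they proved that optimal therapies exist and derived first order necessary conditions. Their simulations, run on a small, initially elliptic tumor, returned an almost vanishing antiangiogenic effect. This leaves three questions. What does a globally optimal therapy look like? How does its cost depend on the tumor? When is the antiangiogenic drug needed?

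The control theory of phase-field tumor models now covers free treatment times \cite{GLR}, sparse controls \cite{GLS} and more elaborate state systems \cite{CRS}. It is mainly concerned with existence and optimality conditions. For the present model, long-time dynamics and numerical optimization are studied in Refs.~\cite{BR} and \cite{LS}. More explicit information on optimal protocols is available when geometry is absent, as in models based on ordinary differential equations \cite{DLMS}, or is prescribed, as for flat tumors \cite{Zhao}. Bressan, Chiri and Salehi \cite{BCS1,BCS2} study the eradication of general sets, with a control that can be aimed in space and without a nutrient.

With a nutrient, the model is of activator--inhibitor type. Its fronts can be unstable, and related systems form labyrinths \cite{GMP}. Interface problems of this type have global weak solutions \cite{GGI,SS}, while the uniqueness theorems in Refs.~\cite{BCLM,BLM} require a velocity of one sign or a short time. We know of no earlier sharp bound on the cost of therapy that holds for general shapes in such a system.

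Here, we answer the three questions for the problem of curing the tumor at least cost with controls depending only on time. We pose the model in $\R^d$ and let the ratio $\eps$ of the interface width to the nutrient diffusion length tend to zero. We assume that the tumor equation is bistable, that the tumor depletes the nutrient, and that the maximal cytotoxic effect exceeds the net proliferation rate. The cost charges for time and drugs; it does not include the volume and PSA tracking terms of Ref.~\cite{C2}. Under the precise hypotheses of Section~\ref{model}, the optimal cost for a tumor $E$ of inradius $R$ satisfies
\[
\limsup_{\eps\to0}\mathcal V_\eps(E)\le\int_0^R\ \min_{U,S}\ \frac{L(U,S)}{\bigl(U-m(\Sigma(\rho,S))\bigr)^+}\,d\rho ,
\]
with equality if and only if $E$ is a ball (Theorem~5.2). In this formula $U$ and $S$ are the two drug effects, $L$ is the running cost, $m$ is the net proliferation rate, and $\Sigma(\rho,S)$ is the stationary nutrient level on the surface of a spherical tumor of radius $\rho$. For the ball and a quadratic cost, we identify the cytotoxic effect of every asymptotically optimal therapy (Proposition~5.1). We also characterize the parameters for which the curative cytotoxic dose is bounded independently of the tumor (Theorem~6.1).

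The idea is geometric. Where a largest inscribed ball touches the healthy tissue, there is no more nutrient than if the ball were the whole tumor. The inradius should therefore decrease at least as fast as the radius of a ball, even while thin parts of the tumor grow. This reasoning breaks down if the phase field develops a fine mixture of the two tissues, which leaves nutrient unconsumed and may then close up into a thick mass. We use the control to prevent this. A cytotoxic pulse of well-chosen length removes the mixture for a time much longer than the pulse itself, so the pulses cost arbitrarily little (Proposition~4.2). No limit evolution of the interface has to be identified.

Three tools are borrowed. Our barriers are of Fife--McLeod type \cite{FM}. Lemma~3.3 is in the spirit of the sharp threshold theorems of Refs.~\cite{Zlatos,Polacik}. The pulse length is found by pigeonholing over scales, as in quantitative forms of the Lebesgue density theorem \cite{Tao}.

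Section~\ref{model} sets up the model and the control problem, and Section~\ref{comp} collects comparison results. Section~\ref{thick} proves the estimate on the inradius. Sections~\ref{opt} and \ref{design} treat the optimal cost and the minimal dose. Section~\ref{concl} discusses the limitations, and Appendix~A proves Lemma~3.3.

\section{Mathematical model}\label{model}

\subsection{Prostate cancer model with systemic therapies}

Let $d\ge1$. The tumor phase field $\phi$ and the nutrient $\sigma$ solve, for $t>0$ and $x\in\R^d$,
\begin{align}
&\phi_t-\eps^2\Delta\phi=f\bigl(\phi,m(\sigma)-U(t)\bigr),\label{phi}\\
&\sigma_t-\Delta\sigma=\gamma_h(\sigma_h-\sigma)(1-\phi)+\gamma_c\bigl(\sigma_c(S(t))-\sigma\bigr)\phi,\label{sig}\\
&\phi(0)=\phi_0^\eps,\qquad\sigma(0)=\sigma_0,\label{ini}
\end{align}
where
\[
f(z,g)=z(1-z)(2z-1+g),\qquad \sigma_h=\frac{S_h}{\gamma_h},\qquad\sigma_c(S)=\frac{S_c-S}{\gamma_c}.
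\]
The constants $S_h,S_c$ and $\gamma_h,\gamma_c$ are the supply and uptake rates in healthy and cancerous tissue.

These are the first two equations of Ref.~\cite{C2} in different units. In the notation used there, time is measured in units of $1/(2M)$ and length in units of $\sqrt{\eta/(2M)}$, a factor $3$ is absorbed into $m$ and $U$, and $\eps^2=\lambda/\eta$. The PSA equation is omitted because it does not act on $\phi$ or $\sigma$. We have replaced the bounded domain by $\R^d$.

\head{Hypotheses.} The following conditions are in force throughout.
\begin{itemize}
\item[(H1)] $\gamma_h,\gamma_c>0$, $\ 0\le S_{\max}\le S_c$, and $\sigma_c(0)<\sigma_h$.
\item[(H2)] $m\in C^1(\R)$, $\ m'>0$, $\ 0<m(\sigma_h)<U_{\max}$, and
\[
g_0:=\max\{m(\sigma_h),\,U_{\max}-m(0)\}<1 .
\]
\item[(H3)] The tumor $E$ is a nonempty bounded open set, equal to the interior of its closure, with $|\partial E|=0$. The functions $\phi_0^\eps:\R^d\to[0,1]$ are continuous, and $\phi_0^\eps\to\one_E$ uniformly on $\{\dist(\cdot,\partial E)\ge\delta\}$ for every $\delta>0$. The function $\sigma_0:\R^d\to[0,\sigma_h]$ is Lipschitz continuous and independent of $\eps$.
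\end{itemize}
The condition $g_0<1$ expresses bistability. The set $E$ need not be smooth or connected. Its inradius is $R(E)=\max_x\dist(x,\R^d\setminus E)$.

A \emph{therapy} is a triplet $(T,U,S)$ with $T>0$ and measurable functions $U:[0,T]\to[0,U_{\max}]$, $S:[0,T]\to[0,S_{\max}]$. By standard semilinear theory, \eqref{phi}--\eqref{ini} has a unique bounded solution for each therapy. The maximum principle and Duhamel's formula give
\begin{equation}\label{bounds}
0\le\phi\le1,\qquad0\le\sigma\le\sigma_h,\qquad|m(\sigma)-U|\le g_0,\qquad|\nabla\sigma|\le C,
\end{equation}
with $C$ independent of $\eps$ and of the therapy.

\subsection{Optimal control problem}

Let $\kappa_0=(1-g_0)/4$. A therapy is \emph{curative} if $\phi(T,\cdot)\le\kappa_0$ everywhere. Since $f(z,g)\le-\kappa_0z$ for $0\le z\le\kappa_0$ and $|g|\le g_0$, the phase field then decays exponentially with no further treatment. We define the \emph{thickness} of a phase field by
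\[
\thk\phi=\sup_x\dist\bigl(x,\{\phi\le\kappa_0\}\bigr).
\]

Fronts move with speed of order $\eps$, so we measure the cost in the slow time $\eps t$. Our problem is to find
\begin{equation}
\mathcal V_\eps(E)=\inf\Bigl\{J_\eps(T,U,S):=\eps\int_0^TL(U,S)\,dt\,;\ (T,U,S)\text{ is curative}\Bigr\}.\tag{$P_\eps$}
\end{equation}
The dependence on $\phi_0^\eps$ and $\sigma_0$ is not displayed. We assume that
\begin{itemize}
\item[(H4)] $L(U,S)=k_0+L_1(U)+L_2(S)$, where $k_0>0$, the functions $L_1,L_2$ are continuous and nonnegative, and $L_2$ is convex with $L_2(0)=0$.
\end{itemize}
The drug penalties of Ref.~\cite{C2} are $L_1=k_6U^2/2$ and $L_2=k_7S^2/2$. The choice $L\equiv1$ gives the minimal time problem.

Let $B_\rho$ be the open ball of radius $\rho\ge0$ about the origin, and let $w_\rho$ be the bounded solution of
\[
-\Delta w_\rho=\gamma_c(1-w_\rho)\one_{B_\rho}-\gamma_hw_\rho\one_{\R^d\setminus B_\rho}.
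\]
It is radial, takes values in $[0,1]$, and has a gradient bounded independently of $\rho$. The function $\sigma_{\rho,S}=\sigma_h-(\sigma_h-\sigma_c(S))w_\rho$ is the stationary solution of \eqref{sig} for $\phi=\one_{B_\rho}$. If $\omega(\rho)$ denotes the value of $w_\rho$ at $|x|=\rho$, the nutrient level there is
\begin{equation}\label{Sigma}
\Sigma(\rho,S)=\sigma_h-\bigl(\sigma_h-\sigma_c(S)\bigr)\omega(\rho).
\end{equation}
For instance, when $d=3$,
\[
\omega(\rho)=\frac{\sqrt{\gamma_c}\coth(\sqrt{\gamma_c}\rho)-1/\rho}{\sqrt{\gamma_c}\coth(\sqrt{\gamma_c}\rho)+\sqrt{\gamma_h}} .
\]
Finally, we define $P$ and $\mathcal V$ by
\begin{equation}\label{price}
\frac1{P(\rho)}=\max_{\substack{0\le U\le U_{\max}\\0\le S\le S_{\max}}}\frac{U-m(\Sigma(\rho,S))}{L(U,S)},\qquad\mathcal V(R)=\int_0^RP(\rho)\,d\rho .
\end{equation}
The maximum is positive by (H2). One may read $P(\rho)$ as the least price of reducing the radius by one unit.

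\section{Comparison results}\label{comp}

We write $B(x,r)$ for closed balls and $e^{u\Delta}$ for the heat semigroup. We set $\gamma_0=\min\{\gamma_h,\gamma_c\}$, $\gamma_1=\max\{\gamma_h,\gamma_c\}$ and $m_1=\max_{[0,\sigma_h]}m'$. For a measurable set $Z$, let
\[
[Z]=\sup_{u>0}\sqrt u\,\|e^{u\Delta}\one_Z\|_\infty .
\]
From $e^{u\Delta}\one_Z\le\min\{1,|Z|u^{-d/2}\}$ we get $[Z]\le|Z|^{1/d}$. If $Z$ is a spherical shell of width $\delta$, then $[Z]\le C\delta$, because the integral of the heat kernel over any sphere is at most $Cu^{-1/2}$.

\head{Lemma 3.1.} \textit{There is a constant $C_0$ with the following properties. Let $\sigma,\tilde\sigma$ solve \eqref{sig} on $[0,t]$ with values in $[0,\sigma_h]$, with the same $S$, and with measurable phase fields $\phi,\tilde\phi$ taking values in $[0,1]$. Let $\kappa\ge0$.}

(i) \textit{If $|\phi(u)-\tilde\phi(u)|\le\kappa+\one_{Z(u)}$ for $0\le u\le t$, then}
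\[
\|\sigma(t)-\tilde\sigma(t)\|_\infty\le e^{-\gamma_0t}\|\sigma(0)-\tilde\sigma(0)\|_\infty+C_0\bigl(\kappa+\sup_{u\le t}\,[Z(u)]\bigr).
\]

(ii) \textit{If $S$ is constant and $\phi\ge1-\kappa$ on $[0,t]\times(B(x_0,\rho)\setminus Z)$, then}
\[
\sigma(t,x)\le\Sigma(\rho,S)+\sigma_he^{-\gamma_0t}+C_0\bigl(\kappa+[Z]+(|x-x_0|-\rho)^+\bigr).
\]

(iii) \textit{The function $\omega$ is Lipschitz continuous and strictly increasing, with $\omega(0)=0$ and $\omega(\infty)=\sqrt{\gamma_c}/(\sqrt{\gamma_c}+\sqrt{\gamma_h})$. Hence $P$ is continuous and strictly decreasing.}

\head{Proof.} The difference $z=\sigma-\tilde\sigma$ solves
\begin{equation}\label{diff}
z_t-\Delta z+\bigl(\gamma_h(1-\phi)+\gamma_c\phi\bigr)z=-(\phi-\tilde\phi)\,\Gamma,
\end{equation}
where $\Gamma=\gamma_h(\sigma_h-\tilde\sigma)+\gamma_c(\tilde\sigma-\sigma_c(S))$ is bounded. On nonnegative functions, the propagator of the left-hand side over a time $u$ lies between $e^{-\gamma_1u}e^{u\Delta}$ and $e^{-\gamma_0u}e^{u\Delta}$. As $u^{-1/2}e^{-\gamma_0u}$ is integrable, Duhamel's formula gives (i).

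For (ii), take $\tilde\phi=\one_{B(x_0,\rho)}$ and $\tilde\sigma=\sigma_{\rho,S}(\cdot-x_0)$. Since $\sigma_c(S)\le\tilde\sigma\le\sigma_h$, we have
\begin{equation}\label{Gamma}
\Gamma\ge\gamma_0(\sigma_h-\sigma_c(0))>0 .
\end{equation}
The right-hand side of \eqref{diff} is therefore at most $C(\kappa+\one_Z)$, and $z$ is bounded above as in (i). Moreover, $1-w_\rho$ is subharmonic in $B_\rho$, so $\sigma_{\rho,S}\le\Sigma(\rho,S)$ there. Outside the ball we use the gradient bound on $w_\rho$.

The Lipschitz continuity of $\omega$ follows from that gradient bound and from (i), applied to the stationary solutions of two concentric balls with $t\to\infty$. Strict monotonicity follows from \eqref{diff} and \eqref{Gamma}, applied to two internally tangent balls at their contact point. As $\rho\to\infty$, such balls fill a half-space, for which the bounded solution is one-dimensional. Matching its two exponential pieces gives $\sqrt{\gamma_c}(1-\omega(\infty))=\sqrt{\gamma_h}\,\omega(\infty)$.\qed

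We study the phase field in the stretched variable $y=x/\eps$. The function $\varphi(t,y)=\phi(t,\eps y)$ solves
\begin{equation}\label{AC}
\varphi_t-\Delta\varphi=f(\varphi,g),\qquad0\le\varphi\le1,\qquad|g|\le g_0,
\end{equation}
with $g(t,y)=m(\sigma(t,\eps y))-U(t)$. By \eqref{bounds}, $|\nabla g|\le C\eps$. For a given $g$, this scalar equation obeys the comparison principle. The profile $q(r)=1/(1+e^{-r})$ satisfies
\begin{equation}\label{q}
q'=q(1-q),\qquad q''+f(q,g)=gq'.
\end{equation}
Since $\partial_zf\le g_0-1<0$ at $z=0$ and $z=1$, there are $\beta,C_1>0$ and $\kappa_1\in(0,\kappa_0]$ such that
\begin{equation}\label{stab}
f(z+\theta,g)-f(z,g)\le\theta\bigl(C_1z(1-z)-\beta\bigr)
\end{equation}
for $0\le z\le1$, $0\le\theta\le\kappa_1$ and $|g|\le g_0$. We put $v=(U_{\max}-m(\sigma_h))/2\in(0,1)$, and decrease $\kappa_1$ so that $C_1\kappa_1\le\min\{v,1-g_0\}$.

\head{Lemma 3.2.} \textit{For every $\kappa\in(0,\kappa_1]$ there is $K=K(\kappa)\ge1$ with the following property. Let $\varphi$ solve \eqref{AC} on $[0,t_1]$, let $\ell:[0,t_1]\to[K,\infty)$ be Lipschitz continuous, and let $\xi(t,y)=\pm(|y-y_0|-\ell(t))$, with either sign. Suppose that}
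\[
\xi_t\ge g+C_1\kappa\ \text{ a.e.\ on }\{|\xi|\le K\},\qquad\varphi(0,\cdot)\le\kappa\ \text{ on }\{\xi(0,\cdot)\le K\}.
\]
\textit{Then $\varphi\le\kappa$ on $\{\xi\le-K\}$. The same holds with $(1-\varphi,-g)$ in place of $(\varphi,g)$.}

\head{Proof.} Choose smooth nondecreasing functions $q_K$, equal to $0$ on $(-\infty,-K/2]$ and to $1$ on $[K/2,\infty)$, with $\|q_K-q\|_{C^2(\R)}\to0$ as $K\to\infty$. Let $\psi=q_K(\xi)+\kappa$, so that $\psi(0)\ge\varphi(0)$. Where $|\xi|>K/2$, the function $\psi$ is locally constant and $f(\psi,g)<0$ by \eqref{stab}. Where $|\xi|\le K/2$, we have $|\nabla\xi|=1$ and $|\Delta\xi|\le2(d-1)/K$. There, \eqref{q} and \eqref{stab} give
\[
\psi_t-\Delta\psi-f(\psi,g)\ge(g+C_1\kappa)q'(\xi)-q''(\xi)-f(q(\xi)+\kappa,g)-o(1)\ge\beta\kappa-o(1),
\]
uniformly as $K\to\infty$. Thus $\varphi\le\psi$ if $K$ is large. The last assertion follows from $f(1-z,-g)=-f(z,g)$.\qed

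Once $\kappa$ is fixed, we call a set \emph{healthy} if $\varphi\le\kappa$ on it, and \emph{tumoral} if $\varphi\ge1-\kappa$ on it. The choices $\ell=r-K-u$ and $\ell=K+cu$ yield two rules.
\begin{itemize}
\item[(F)] If $B(y,r)$ is healthy (tumoral) at time $t$ and $0\le u\le r-2K$, then $B(y,r-2K-u)$ is healthy (tumoral) at time $t+u$.
\item[(G)] Let $c\ge0$. If $B(y,2K)$ is healthy at time $t$, and $g\le-c-C_1\kappa$ on $[t,t+u]\times B(y,2K+cu)$, then $B(y,cu)$ is healthy at time $t+u$. While $U=U_{\max}$, the condition on $g$ holds with $c=v$.
\end{itemize}

The next lemma, proved in Appendix~A, says that a point which fails to be tumoral would have been the center of a healthy ball under a slightly stronger treatment.

\head{Lemma 3.3.} \textit{Let $\kappa\in(0,\kappa_1]$ and $\alpha>0$. There is $\tau_1=\tau_1(\kappa,\alpha)$ such that, for every $\tau\ge\tau_1$, the following holds with some $\iota>0$. Let $\varphi,\tilde\varphi$ solve \eqref{AC} on $[0,\tau]$ with the same initial datum and with forcings satisfying $\tilde g\le g-\alpha$ and $|\nabla g|\le\iota$. If $\varphi(\tau,y_0)<1-\kappa$, then $\tilde\varphi(\tau,\cdot)\le\kappa$ on $B(y_0,2K)$.}

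\section{The thickness principle}\label{thick}

For a set $Z$ in the stretched variable, we write $Z^r=Z+B(0,r)$ and $\|Z\|=\eps^d|Z|$. We introduce the open sets
\[
H(t)=\{\varphi(t)<1-\kappa\},\qquad G(t)=\{\varphi(t)>\kappa\},\qquad\mathcal M_r(t)=H(t)^r\cap G(t)^r .
\]
A point $y$ lies outside the \emph{mixed set} $\mathcal M_r(t)$ exactly when $B(y,r)$ is either healthy or tumoral. By (F), under any therapy,
\begin{equation}\label{speed}
H(t+u)\subset H(t)^{u+2K},\quad G(t+u)\subset G(t)^{u+2K},\quad\mathcal M_r(t+u)\subset\mathcal M_{r+u+2K}(t).
\end{equation}

\head{Definition 4.1.} A \emph{schedule} is a finite sequence of consecutive \emph{sessions} of a common length $\tau$, with constant controls $(U_i,S_i)$ in session $i$. A \emph{booster} is a time interval with controls $(U_{\max},S_i)$ inserted just before session $i$. It postpones that session and all later ones.

\head{Proposition 4.2.} \textit{Let $\bar T,\alpha,\mu>0$, $\delta\in(0,1)$ and $\kappa\in(0,\kappa_1]$, and assume that}
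\begin{equation}\label{small}
m_1C_0(\kappa+\mu^{1/d})\le\alpha,\qquad\tau\ge\tau_1(\kappa,\alpha),\qquad a\ge\tau+2K .
\end{equation}
\textit{If $\eps$ is small enough, then in every schedule of length at most $\bar T/\eps$ with all $U_i\le U_{\max}-2\alpha$ one can insert boosters so that}
\begin{equation}\label{pure}
\|\mathcal M_a(t)\|\le\mu\quad\text{\textit{at the beginning of every session.}}
\end{equation}
\textit{Each booster lasts at least $a/v$, and their total length is at most $\delta/\eps$.}

\head{Proof.} By (H3) and \eqref{speed}, there is $\Lambda$ such that $G(t)\subset B(0,\Lambda/\eps)$ for $\eps t\le\bar T+1$, for every therapy and all small $\eps$. Choose integers $N$ and $j_0$, and then lengths $b_j$, all independent of $\eps$, with
\[
N\ge\frac{10}v,\qquad\frac{24\bar T}{Nv}\le\frac\delta2,\qquad j_0\ge\frac{N^d|B_\Lambda|}\mu,\qquad b_j=2N^j(a+2K+j_0\tau).
\]
We proceed in stages. A stage starts at the beginning $t_0$ of a session, where
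\begin{equation}\label{stage}
\|\mathcal M_l(t_0)\|\le\mu\quad\text{for some }l\ge b_0 .
\end{equation}
For small $\eps$ this holds with $t_0=0$ and $l=b_0$, by (H3).

\emph{Step 1: choice of a scale.} Run the remaining sessions without boosters, and call the result the reference solution. If it satisfies \eqref{pure}, the construction ends. Otherwise, let $t_1$ be the first beginning of a session at which \eqref{pure} fails. By \eqref{speed} and \eqref{stage}, $t_1-t_0>l-a-2K$. Hence the times $u_j=t_1-j\tau$, for $0\le j\le j_0$, are beginnings of sessions, and
\begin{equation}\label{wait}
u_j-t_0\ge l/2 .
\end{equation}
Consider the sets $Z_j=H(u_j)^{b_j}$ of the reference solution. They increase with $j$, by \eqref{speed} and the inequality $b_{j-1}+\tau+2K\le b_j$. Their complements lie in $B(0,\Lambda/\eps)$. Thus, for some $j\in\{1,\dots,j_0\}$,
\begin{equation}\label{pigeon}
\|Z_j\setminus Z_{j-1}\|\le|B_\Lambda|/j_0\le N^{-d}\mu .
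\end{equation}
Put $b=b_{j-1}$. We keep the therapy up to time $u_j$, and insert there a booster of length $\tau+2b/v\le3b/v$. Let $t_2$ be its end. A tilde will refer to the boosted solution.

\emph{Step 2: effect of the booster.} On $[u_j,u_{j-1}]$, rule (F) shows that a point outside $\mathcal M_a(u_j)$ is healthy for both solutions or tumoral for both. Hence $|\varphi-\tilde\varphi|\le\kappa$ at such points. Since $u_j<t_1$, we have $\|\mathcal M_a(u_j)\|\le\mu$. Lemma~3.1(i) and \eqref{small} give $|m(\sigma)-m(\tilde\sigma)|\le\alpha$, and so $\tilde g\le g-\alpha$ on this interval.

For small $\eps$, Lemma~3.3 applies. At time $u_{j-1}$, every point of $H(u_{j-1})$ is therefore the center of a ball of radius $2K$ that is healthy for $\tilde\varphi$. Using (G) for the rest of the booster, and \eqref{speed} for all of it, we obtain
\begin{equation}\label{after}
\tilde G(t_2)\cap(Z_{j-1})^{b}=\emptyset,\qquad\tilde H(t_2)\subset H(u_j)^{4b/v}.
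\end{equation}

\emph{Step 3: the mixed set after the booster.} Let $l'=Nb/4\ge b_0$ and $y\in\tilde{\mathcal M}_{l'}(t_2)$. Choose $y'\in\tilde G(t_2)$ with $|y-y'|\le l'$. By the first relation in \eqref{after}, the ball $B(y',b)$ does not meet $Z_{j-1}$. Since $y\in\tilde H(t_2)^{l'}$, the second relation gives
\[
B(y',b)\subset H(u_j)^{4b/v+2l'+b}\subset H(u_j)^{Nb}=Z_j .
\]
Consequently $|B(y,Nb)\cap(Z_j\setminus Z_{j-1})|\ge|B_b|$. We integrate over $y$ and use Fubini's theorem and \eqref{pigeon}:
\[
\|\tilde{\mathcal M}_{l'}(t_2)\|\le N^d\|Z_j\setminus Z_{j-1}\|\le\mu .
\]
This is \eqref{stage} with $(t_2,l')$ in place of $(t_0,l)$, and the next stage starts at $t_2$.

\emph{Step 4: total length.} The booster just inserted lasts at most $12l'/(Nv)$. By \eqref{wait}, sessions of total length at least $l'/2$ separate it from the next one, if there is a next one. At every stage, all boosters except the latest thus have total length at most $24\bar T/(Nv\eps)\le\delta/(2\eps)$. The latest lasts at most $3b_{j_0}/v$, which is below $\delta/(2\eps)$ for small $\eps$. In particular, all times considered satisfy $\eps t\le\bar T+1$, as required for the use of $\Lambda$. Each stage fixes at least one more session, and all sessions that are kept satisfy \eqref{pure}. The construction therefore ends after finitely many stages.\qed

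We can now compare the thickness of an arbitrary tumor with the radius of a ball.

\head{Theorem 4.3.} \textit{Assume} (H1)--(H3). \textit{Let $\bar U:[0,\bar T]\to[0,U_{\max})$ and $\bar S:[0,\bar T]\to[0,S_{\max}]$ be continuous, and let $\rho\in C^1([0,\bar T];[0,\infty))$ satisfy}
\begin{equation}\label{ode}
\rho(0)>R(E),\qquad m\bigl(\Sigma(\rho,\bar S)\bigr)-\bar U<\rho'\le0\quad\text{\textit{on} }[0,\bar T].
\end{equation}
\textit{There is $\tau>0$ such that the following holds for every $\delta\in(0,1)$ and all small $\eps$. Let $s_i=i\eps\tau$ and $n=\lfloor\bar T/(\eps\tau)\rfloor$. In the schedule with controls $(\bar U(s_i),\bar S(s_i))$, $0\le i<n$, one can insert boosters of total length at most $\delta/\eps$ so that}
\[
\thk\phi\le\rho(s_i)\quad\text{\textit{when $i$ sessions have been completed}},\qquad0\le i\le n .
\]
\textit{If $\rho(\bar T)=0$, a final interval of length $\tau/v$ with $U=U_{\max}$ makes the therapy curative.}

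\head{Proof.} Choose $\zeta>0$ with $m(\Sigma(\rho,\bar S))-\bar U\le\rho'-5\zeta$. Then
\begin{equation}\label{slow}
|\rho'|+5\zeta\le1 .
\end{equation}
Let $2\alpha=U_{\max}-\max\bar U$. Fix $\kappa\in(0,\kappa_1]$, $\mu>0$ and $\tau_0\ge1$ such that
\[
C_1\kappa\le\zeta,\qquad m_1C_0(\kappa+\mu^{1/d})\le\min\{\alpha,\zeta\},\qquad m_1\sigma_he^{-\gamma_0\tau_0}\le\zeta/2 .
\]
With $K=K(\kappa)$, set
\[
\ell_0=\tau_0+4K,\qquad\tau=\max\{\tau_1(\kappa,\alpha),(\ell_0+\tau_0)/\zeta\},\qquad a=\ell_0+\tau+2K,
\]
and insert the boosters of Proposition~4.2. Write $\rho_i=\rho(s_i)$. We prove by induction that, after $i$ sessions,
\begin{equation}
\text{every ball }B(y_0,\rho_i/\eps)\text{ contains the center of a healthy ball of radius }\ell_0.\tag{$I_i$}
\end{equation}
This implies the bound on the thickness, because $\kappa\le\kappa_0$.

Since $E$ is the interior of its closure, every point lies at distance less than $\rho_0$ from $\R^d\setminus\overline E$. By compactness, the same is true with $\{\dist(\cdot,E)>\delta'\}$ in place of $\R^d\setminus\overline E$, for some $\delta'>0$. So (H3) gives $(I_0)$ for small $\eps$. A booster preserves $(I_i)$ by (G), as it lasts at least $a/v\ge\ell_0/v$.

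Suppose that $(I_i)$ holds at the beginning $t$ of session $i$, and fix $y_0$. We distinguish two cases.

\emph{Case 1: some $y\in B(y_0,\rho_{i+1}/\eps)$ lies outside $G(t)^a$.} Then $B(y,a)$ is healthy at time $t$. By (F), $B(y,\ell_0)$ is healthy at time $t+\tau$.

\emph{Case 2: $B(y_0,\rho_{i+1}/\eps)\subset G(t)^a$.} The points of this ball outside $\mathcal M_a(t)$ do not belong to $H(t)^a$, so they remain tumoral throughout the session. We apply Lemma~3.1(ii) with $x_0=\eps y_0$, radius $\rho_{i+1}$ and $Z=\eps\mathcal M_a(t)$. Here $[Z]\le\mu^{1/d}$ by \eqref{pure}. Put $c_i=-\rho'(s_i)$. Since $0\le\rho_i-\rho_{i+1}\le\eps\tau$ and $\omega$ is Lipschitz continuous, for small $\eps$ we find
\begin{equation}\label{key}
g\le m\bigl(\Sigma(\rho_i,\bar S(s_i))\bigr)-\bar U(s_i)+2\zeta\le-c_i-3\zeta
\end{equation}
on $[t+\tau_0,t+\tau]\times B(y_0,\rho_i/\eps+2K+\tau)$.

Let $y\in B(y_0,\rho_i/\eps)$ be a center provided by $(I_i)$. By (F), $B(y,2K)$ is healthy at time $t+\tau_0$. By \eqref{slow} and \eqref{key}, we may then use (G) with $c=c_i+2\zeta$. At time $t+\tau$, it gives a healthy ball about $y$ of radius
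\[
(c_i+2\zeta)(\tau-\tau_0)\ge(c_i+\zeta)\tau+\zeta\tau-\tau_0\ge\frac{\rho_i-\rho_{i+1}}\eps+\ell_0 .
\]
The last inequality holds for small $\eps$ by the uniform continuity of $\rho'$. This ball contains a ball of radius $\ell_0$ centered in $B(y_0,\rho_{i+1}/\eps)$, which proves $(I_{i+1})$.

If $\rho(\bar T)=0$, then $\rho_n\le\eps\tau$. By $(I_n)$ and (G), the whole space is healthy after the final interval.\qed

\head{Remark 4.4.} The theorem allows $\bar U<m(\sigma_h)$, and even $\bar U=0$. In that range the velocity $g$ can be positive wherever nutrient is abundant. No assumption is made on what the tumor does there, or on its changes of topology.

\section{Optimal cost and optimal therapies}\label{opt}

We first show that no therapy cures a ball for less than $\mathcal V(R)$ in the limit. The competitors may oscillate arbitrarily fast, and the initial data need not be radial.

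\head{Proposition 5.1.} \textit{Assume} (H1)--(H4) \textit{with $E=B_R$, and let $(T_\eps,U_\eps,S_\eps)$ be curative therapies, with costs $J_\eps$. Then $\liminf_{\eps\to0}J_\eps\ge\mathcal V(R)$. If moreover $L_1(U)=k_6U^2/2$ with $k_6>0$, and $J_\eps\to\mathcal V(R)$, then}
\begin{equation}\label{feedback}
\eps\int_0^{T_\eps}\bigl|U_\eps(t)-U^*(\thk\phi(t))\bigr|^2dt\to0,\qquad U^*(\rho):=\min\Bigl\{U_{\max},\frac{P(\rho)}{k_6}\Bigr\}.
\end{equation}

\head{Proof.} We may suppose that $J_\eps$ is bounded, so that $\eps T_\eps\le\bar T$ for some $\bar T$. Fix a unit vector $e$ and define $\rho_\eps$ by
\begin{equation}\label{radius}
\rho_\eps'=\eps\bigl(m(\sigma(t,\rho_\eps e))-U_\eps(t)\bigr),\qquad\rho_\eps(0)=R .
\end{equation}
Fix $r\in(0,R)$. Let $t_\eps$ be the first time at which $\rho_\eps=r$, or $T_\eps$ if there is no such time.

\emph{Step 1: the interface stays near $|x|=\rho_\eps(t)$.} Let $\kappa$ be small, let $\Lambda\ge3$ be a constant to be fixed, and define $h$ by
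\[
h'=\eps\Lambda(h+e^{-\gamma_0t}),\qquad h(0)=\kappa .
\]
For $\eps\le\kappa$ we have $\kappa\le h\le C(\Lambda,\bar T)\kappa$ on $[0,t_\eps]$. We take $\kappa$ so small that $2h<r$, and $\eps$ so small that $\eps K\le\kappa/2$. Consider the shell $Z(t)=\{x;\ ||x|-\rho_\eps(t)|\le2h(t)\}$ and the continuous function
\[
\Theta(t)=C_1\kappa+\max_{x\in Z(t)}\bigl|m(\sigma(t,x))-m(\sigma(t,\rho_\eps(t)e))\bigr| .
\]
We claim that $\Theta<h'/\eps$ on $[0,t_\eps]$. This is true at $t=0$. Suppose that $\Theta\le h'/\eps$ on $[0,t_*]$. By \eqref{radius} and (H3), Lemma~3.2 applies to $\varphi$ with $\xi=(\rho_\eps+h)/\eps-|y|$, and to $1-\varphi$ with $\xi=|y|-(\rho_\eps-h)/\eps$. Hence, for $t\le t_*$,
\begin{equation}\label{shell}
|\phi(t)-\one_{B_{\rho_\eps(t)}}|\le\kappa\quad\text{outside }Z(t).
\end{equation}
We use Lemma~3.1(i) to compare $(\phi,\sigma)$ with its image under any orthogonal map. The two phase fields differ by at most $\kappa+\one_{Z(t)}$, and $[Z(t)]\le Ch(t_*)$. Together with the gradient bound in \eqref{bounds}, this gives
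\[
\Theta(t_*)\le C\bigl(h(t_*)+e^{-\gamma_0t_*}\bigr),
\]
with $C$ independent of $\Lambda$, $\kappa$ and $\eps$. If $\Lambda>C$, the claim follows by continuity.

Thus \eqref{shell} holds on $[0,t_\eps]$. In particular $\phi(t_\eps,0)\ge1-\kappa$. Since the therapy is curative, $t_\eps<T_\eps$ and $\rho_\eps(t_\eps)=r$. From now on, $C$ may depend on $\bar T$.

\emph{Step 2: averaging the antiangiogenic effect.} Fix $\tau\ge1$ and let $\eps\tau\le\kappa$. Divide $[0,t_\eps]$ into blocks by the times $i\tau$. On block $i$, put $r_i=\rho_\eps(i\tau)$ and $B=B_{r_i}$. Let $\tilde\sigma$ solve \eqref{sig} on the block with phase field $\one_B$, control $S_\eps$ and initial value $\sigma_{r_i,0}$. With $\mathcal A=\Delta-\gamma_c\one_B-\gamma_h\one_{\R^d\setminus B}$, we have
\[
\tilde\sigma(t)=\sigma_{r_i,0}-\int_0^{t-i\tau}S_\eps(t-u)\,e^{u\mathcal A}\one_B\,du,\qquad w_{r_i}=\gamma_c\int_0^\infty e^{u\mathcal A}\one_B\,du .
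\]
So $k(u)=\gamma_c(e^{u\mathcal A}\one_B)(r_ie)/\omega(r_i)$ is a probability density on $(0,\infty)$, and by \eqref{Sigma}
\[
\tilde\sigma(t,r_ie)=\Sigma(r_i,\hat S(t)),\qquad\hat S(t):=\int_0^{t-i\tau}k(u)S_\eps(t-u)\,du\in[0,S_{\max}].
\]
By Jensen's inequality and (H4), the integral of $L_2(\hat S)$ over the block is at most that of $L_2(S_\eps)$. By \eqref{shell} and Lemma~3.1,
\[
\bigl|\sigma(t,\rho_\eps e)-\Sigma(\rho_\eps,\hat S)\bigr|\le C\bigl(\kappa+e^{-\gamma_0(t-i\tau)}\bigr)
\]
on the block. Summing over the blocks and recalling \eqref{radius}, we get
\begin{equation}\label{err}
\int_0^{t_\eps}\bigl|\rho_\eps'+\eps\bigl(U_\eps-m(\Sigma(\rho_\eps,\hat S))\bigr)\bigr|\,dt\le C(\kappa+1/\tau).
\end{equation}

\emph{Step 3: the lower bound.} By \eqref{price},
\[
\mathcal G(\rho,U,S):=L(U,S)-P(\rho)\bigl(U-m(\Sigma(\rho,S))\bigr)\ge0 .
\]
Since $-\int_0^{t_\eps}P(\rho_\eps)\rho_\eps'\,dt=\mathcal V(R)-\mathcal V(r)$ and $P\le P(0)$, Step~2 yields
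\begin{align*}
J_\eps\ge{}&\mathcal V(R)-\mathcal V(r)-C(\kappa+1/\tau)\\
&+\eps\int_0^{t_\eps}\mathcal G(\rho_\eps,U_\eps,\hat S)\,dt+k_0\eps(T_\eps-t_\eps).
\end{align*}
We let $\eps\to0$, then $\kappa\to0$ and $\tau\to\infty$, and finally $r\to0$. This proves the first assertion.

If $J_\eps\to\mathcal V(R)$, the last two terms vanish in the same iterated limit. In the quadratic case, $U^*(\rho)$ minimizes $\mathcal G(\rho,\cdot,S)$ on $[0,U_{\max}]$, so $\mathcal G\ge\frac{k_6}2(U-U^*(\rho))^2$. Also, $|\thk\phi(t)-\rho_\eps(t)|\le C\kappa$ on $[0,t_\eps]$ by \eqref{shell}. As $U^*$ is bounded and uniformly continuous, \eqref{feedback} follows.\qed

We come to the main result.

\head{Theorem 5.2.} \textit{Assume} (H1)--(H4), \textit{and let $R=R(E)$. Then}
\begin{equation}\label{main}
k_0R\le\liminf_{\eps\to0}\mathcal V_\eps(E)\le\limsup_{\eps\to0}\mathcal V_\eps(E)\le\mathcal V(R).
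\end{equation}
\textit{If $E$ is a ball, then $\mathcal V_\eps(E)\to\mathcal V(R)$. Otherwise, the last inequality is strict. Consequently, balls are the only maximizers of $\limsup_{\eps\to0}\mathcal V_\eps$ among tumors of given inradius, and also among tumors of given volume.}

\head{Proof.} By (H3) and (F), the center of a largest inscribed ball remains tumoral up to a time $(R-o(1))/\eps$. This gives the first inequality.

\emph{Step 1: a nearly optimal feedback.} Let $\delta\in(0,1)$. There are continuous functions $U^\delta,S^\delta$ on $[0,R+\delta]$, with values in $[0,U_{\max})$ and $[0,S_{\max}]$, such that
\begin{equation}\label{near}
c(\rho):=U^\delta-m(\Sigma(\rho,S^\delta))>0,\qquad\int_0^{R+\delta}\frac{L(U^\delta,S^\delta)}{c}\,d\rho\le\mathcal V(R+\delta)+\delta .
\end{equation}
Indeed, take a fine partition, and on each cell use a maximizer in \eqref{price} for the left endpoint $r$. Since $\Sigma$ decreases with $\rho$, on that cell $c\ge k_0/P(0)$ and $L/c\le P(r)$. Next, replace the two step functions by admissible continuous majorants that differ from them on a set of small measure. This does not decrease $c$. Finally, multiply the cytotoxic control by a constant slightly less than $1$.

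\emph{Step 2: the upper bound.} Solve $\rho'=-(1-\delta)c(\rho)$ with $\rho(0)=R+\delta$, up to the time $\bar T$ at which $\rho$ vanishes. Theorem~4.3 applies with $\bar U=U^\delta(\rho)$ and $\bar S=S^\delta(\rho)$, and gives curative therapies. The cost of their sessions is a Riemann sum for $\int_0^{\bar T}L(\bar U,\bar S)\,ds$. Therefore
\begin{equation}\label{upper}
\limsup_{\eps\to0}\mathcal V_\eps(E)\le\int_0^{\bar T}L(\bar U,\bar S)\,ds+\delta\max L .
\end{equation}
By \eqref{near}, the integral is at most $(\mathcal V(R+\delta)+\delta)/(1-\delta)$. Letting $\delta\to0$ proves \eqref{main}. For a ball, Proposition~5.1 gives the matching lower bound.

\emph{Step 3: strict inequality.} Suppose that $E$ is not a ball. Being open, it then satisfies $|E|>|B_R|$. Fix a compact set $E'\subset E$ and $R_1>R$ with $|E'|>|B_{R_1}|$, and let $s_*=\dist(E',\partial E)/3<R$. By (H3) and (F), for each $\kappa$, all small $\eps$ and any therapy,
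\[
\phi(t)\ge1-\kappa\ge\tfrac12\ \text{ on }E'\qquad\text{if }\eps t\le2s_* .
\]

We return to Case~2 in the proof of Theorem~4.3, assuming $\rho(0)\le R_1$ and $\delta\le s_*/2$. A session with $s_i\le s_*$ ends before time $2s_*/\eps$. Since $y_0\in G(t)^a$, \eqref{speed} shows that the points $x=\eps y$ at which \eqref{key} is needed lie in a bounded set depending only on $E$ and $R_1$. The set $E'\setminus B(x_0,\rho_{i+1})$ has measure at least $|E'|-|B_{R_1}|$. On it, by \eqref{Gamma}, the right-hand side of \eqref{diff} is at most $-\frac12\gamma_0(\sigma_h-\sigma_c(0))$.

This negative source was discarded in Lemma~3.1(ii). We now keep it, and use the lower bound $e^{-\gamma_1u}e^{u\Delta}$ on the propagator for $\frac12\le u\le1\le\tau_0$. The upper bound on $\sigma$ improves by a fixed positive amount at the points in question. As $\min_{[0,\sigma_h]}m'>0$, the first inequality in \eqref{key} improves by a constant $c_*>0$. This constant does not depend on $\eps$, $\delta$, the protocol, or the parameters chosen in that proof. We may assume $c_*\le1-g_0$.

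Let $\chi(s)=c_*(1-s/s_*)^+$. The strict differential inequality in \eqref{ode} was used only to obtain \eqref{slow} and $g\le-c_i-3\zeta$. Both remain true, for a suitable $\zeta>0$, under the weaker condition
\[
m(\Sigma(\rho,\bar S))-\bar U-\chi<\rho'\le0 .
\]
For small $\delta$, we may thus repeat Step~2 with a solution of $\rho'=-(1-\delta)c(\rho)-\chi(s)$. Since $|\rho'|\le1$, we have $\bar T>s_*$. Since $c\le1$, we have $L/c\ge k_0$. Hence
\[
(1-\delta)\int_0^{\bar T}L\,ds=\int_0^{\bar T}\frac Lc\,(-\rho'-\chi)\,ds\le\mathcal V(R+\delta)+\delta-\frac{k_0c_*s_*}2 .
\]
Inserting this in \eqref{upper} and letting $\delta\to0$, we obtain the strict inequality.

The assertion on volume follows because $\mathcal V$ is increasing and $|B_{R(E)}|\le|E|$.\qed

\head{Remark 5.3.} As $\mathcal V(R)\le P(0)R$, the limiting cost lies between two fixed multiples of the inradius, however large the volume of the tumor is.

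\head{Remark 5.4.} Take the quadratic penalties with $k_6,k_7>0$, and let $S_{\max}>0$. Since $P$ decreases, \eqref{feedback} says that the optimal cytotoxic effect for a ball rises as the tumor shrinks, until it saturates. This resembles the late intensification proposed by Norton and Simon \cite{NS}; here its cause is the recovery of the nutrient.

For $\rho>0$ and $S=0$, the quotient in \eqref{price} has the positive $S$-derivative $m'(\Sigma)\omega/(\gamma_cL)$. Every maximizer therefore has $S^*>0$, and cytotoxic monotherapy for a ball has a strictly larger limiting cost than combined therapy. When neither control saturates, minimizing $\mathcal G$ gives
\[
\frac{S^*}{U^*}=\frac{k_6}{k_7}\,\frac{m'(\Sigma(\rho,S^*))\,\omega(\rho)}{\gamma_c},
\]
which is small for small tumors. Both conclusions agree qualitatively with the simulations of Ref.~\cite{C2} that penalize the tumor volume at the final time only. Those simulations use $\eps=0.1$ and a fixed horizon, so they are not covered by our results.

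\section{Design of drug protocols with minimal cytotoxic dose}\label{design}

Suppose now that only the total cytotoxic dose matters, and that long treatments are acceptable. The relevant quantity is
\[
\mathcal D(E)=\lim_{\bar T\to\infty}\limsup_{\eps\to0}\ \inf\Bigl\{\eps\int_0^TU\,dt\,;\ (T,U,S)\text{ is curative},\ \eps T\le\bar T\Bigr\}.
\]
The function $\rho\mapsto m(\Sigma(\rho,S_{\max}))$ is positive at $0$ and strictly decreasing. Let $R_*$ be its zero, with $R_*=\infty$ if it has none. By Lemma~3.1(iii), $R_*$ is finite if and only if
\begin{equation}\label{crit}
m(\Sigma_\infty)<0,\qquad\Sigma_\infty:=\frac{\sqrt{\gamma_h}\,\sigma_h+\sqrt{\gamma_c}\,\sigma_c(S_{\max})}{\sqrt{\gamma_h}+\sqrt{\gamma_c}} .
\end{equation}

\head{Theorem 6.1.} \textit{Assume} (H1)--(H3), \textit{and let $R=R(E)$.}

(i) \textit{We have}
\begin{equation}\label{dose}
\mathcal D(E)\le\mathcal D(B_R)=\int_0^{\min\{R,R_*\}}\frac{U_{\max}}{U_{\max}-m(\Sigma(\rho,S_{\max}))}\,d\rho .
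\end{equation}
\textit{In particular, $\mathcal D$ is bounded over all tumors if and only if \eqref{crit} holds.}

(ii) \textit{If $m(\sigma_c(0))>0$, then curative therapies for $E$ with $S_\eps\equiv0$, of any duration, satisfy $\liminf_{\eps\to0}\eps\int_0^{T_\eps}U_\eps\,dt\ge R$.}

\head{Proof.} Take $L=k_0+U$. For $\rho<R_*$, the maximum in \eqref{price} is attained at $(U_{\max},S_{\max})$. For $\rho>R_*$, the choice $(0,S_{\max})$ gives $P(\rho)\le k_0/|m(\Sigma(\rho,S_{\max}))|$. By dominated convergence, $\mathcal V(R)$ tends to the integral in \eqref{dose} as $k_0\to0$.

For each $k_0$, Theorem~5.2 provides curative therapies with dose at most $\mathcal V(R)+o(1)$ and with $\eps T$ bounded. Hence $\mathcal D(E)\le\mathcal V(R)$. Conversely, a therapy that cures $B_R$ with $\eps T\le\bar T$ has dose at least $\mathcal V_\eps(B_R)-k_0\bar T$. Letting $\eps\to0$ and then $k_0\to0$ proves \eqref{dose}. The integrand is bounded and at least $1$, which completes (i).

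If $S\equiv0$, the maximum principle gives $\sigma\ge\sigma_c(0)-\sigma_he^{-\gamma_0t}$. We can thus fix $\kappa$ and $t_0$, independent of $\eps$, with $m(\sigma)\ge C_1\kappa$ for $t\ge t_0$. Let $0<R'<R$, and let $\eps y_0$ be the center of a largest ball inscribed in $E$. For small $\eps$, the ball $B(y_0,R'/\eps+K)$ is tumoral on $[0,t_0]$, by (H3) and (F). From time $t_0$ on, we apply Lemma~3.2 to $1-\varphi$ with $\xi=|y-y_0|-\ell(t)$ and $\ell(t)=R'/\eps-\int_{t_0}^tU_\eps\,du$. The point $y_0$ remains tumoral as long as $\ell\ge K$. A cure therefore requires a dose of at least $R'-\eps K$, and (ii) follows.\qed

\head{Remark 6.2.} The protocol behind \eqref{dose} has two phases. The antiangiogenic drug is first given alone, apart from boosters, until the thickness is about $R_*$. Both drugs are then given at essentially full strength. The cytotoxic drug cannot be dispensed with in general, since $\mathcal D(B_R)>0$.

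\head{Remark 6.3.} Suppose that $m$ vanishes at a level $\sigma_*$ with $\Sigma_\infty<\sigma_*<\sigma_c(0)$. Then both \eqref{crit} and the hypothesis of (ii) hold. The antiangiogenic drug reduces the curative cytotoxic dose by a factor that tends to infinity with $R(E)$, whatever the shape of $E$. This range of $\sigma_*$ is nonempty exactly when
\[
S_{\max}>\sqrt{\gamma_h\gamma_c}\,\bigl(\sigma_h-\sigma_c(0)\bigr),
\]
that is, when the untreated tumor is well supplied relative to the strength of the drug. The parameters of Ref.~\cite{C2} lie outside this range. For them, full antiangiogenic treatment lowers the nutrient level at a flat interface only from about $0.38\,\sigma_h$ to about $0.34\,\sigma_h$.

\section{Conclusions}\label{concl}

In the thin-interface limit and under (H1)--(H4), the worst case of the cure problem reduces to the integral \eqref{price}. The ball is the only extremal tumor, and the inradius determines the order of magnitude of the cost. Condition \eqref{crit} decides whether a bounded cytotoxic dose can cure tumors of every size. It shows that the small role of the antiangiogenic drug in the simulations of Ref.~\cite{C2} is not a general feature of the model.

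The results have limitations. They are asymptotic, we give no rate, and the admissible size of $\eps$ depends on the tumor. We have not treated the boundary of the organ, pharmacokinetic constraints, or running costs on volume and PSA. The boosters are computed from the actual solution, so they depend on the initial data and on $\eps$. We do not know whether they can be omitted. If they can, a single protocol would be nearly optimal in the worst case for all tumors of a given inradius.

\section*{Appendix A. Supplementary mathematical results.}

\noindent\textbf{Proof of Lemma 3.3.} Fix $A$ so large that $q(\alpha/2-\alpha A/4)\le\kappa/2$, and hence $q(\alpha A/4)\ge1-\kappa/2$. Let $\tau\ge A+1$, $t_1=\tau-A$ and $\bar g(t)=g(t,y_0)$. Both $\bar g$ and $\bar g-\alpha$ take values in $[-g_0,g_0]$.

\emph{Step 1: two spatially constant barriers.} For $z=q(r(t))$ and any forcing $k$,
\[
z'-f(z,k)=q'(r)\bigl(r'-\tanh(r/2)-k\bigr).
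\]
Let $r$ solve $r'=\tanh(r/2)+\bar g-\alpha/2$ on $[t_1,\tau]$ with $r(\tau)=0$, and set
\[
z_1=q\bigl(r+\tfrac\alpha4(t-t_1)\bigr),\qquad z_2=q\bigl(r+\tfrac\alpha2-\tfrac\alpha4(t-t_1)\bigr).
\]
The function $\tanh(\cdot/2)$ is increasing with Lipschitz constant $1/2$. Therefore
\[
z_1'\le f(z_1,\bar g),\qquad z_2'\ge f(z_2,\bar g-\alpha),\qquad z_1(\tau)\ge1-\kappa/2,\qquad z_2(\tau)\le\kappa/2 .
\]
Since $|r(t_1)|\le2A$, we have $z_2(t_1)-z_1(t_1)\ge\theta$ for some $\theta>0$ depending only on $\kappa$ and $\alpha$. We may assume $\theta\le\min\{\kappa_1,\alpha/(2C_1)\}$.

\emph{Step 2: localization.} On $[t_1,\tau]$, each of the functions $w=(z_1-\varphi)^+$ and $w=(\tilde\varphi-z_2)^+$ satisfies
\[
w_t-\Delta w\le Cw+\iota|y-y_0|
\]
in the sense of distributions. If $w(t_1)$ vanishes on $B(y_0,K_1)$, then $w(t_1,y)\le|y-y_0|/K_1$, and Duhamel's formula gives $w(\tau)\le C(A,K)(1/K_1+\iota)$ on $B(y_0,2K)$. We fix $K_1$ large, independently of $\tau$, and take $\iota$ small so that this bound is at most $\kappa/2$.

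As $\varphi(\tau,y_0)<1-\kappa$, the first choice of $w$ shows that $\varphi(t_1,y')<z_1(t_1)$ at some point $y'\in B(y_0,K_1)$. By the second choice, it is enough to prove that $\tilde\varphi(t_1)\le z_2(t_1)$ on $B(y_0,K_1)$.

\emph{Step 3: sliding.} Parabolic smoothing gives $|\nabla\varphi|\le C_2$ for $t\ge1$. Let $\nu=\min\{1,\beta\theta/C_2\}$, and assume also $\iota\tau\le\alpha/2$. For $|e|\le1$ and $1\le t\le\tau$, put
\[
z(t,y)=\varphi\bigl(t,y+\nu(t-1)e\bigr),\qquad\psi=z+\theta .
\]
The value of $g$ at the shifted point is at least $\tilde g(t,y)+\alpha/2$. By \eqref{stab},
\[
\psi_t-\Delta\psi-f(\psi,\tilde g)\ge-\nu C_2+\Bigl(\frac\alpha2-C_1\theta\Bigr)z(1-z)+\beta\theta\ge0 .
\]
Moreover, $\tilde\varphi(1)\le\varphi(1)\le\psi(1)$, so $\tilde\varphi\le\psi$ on $[1,\tau]$. Set $\tau_1=A+1+2K_1/\nu$. If $\tau\ge\tau_1$, every $y\in B(y_0,K_1)$ is shifted to $y'$ at time $t_1$ by a suitable $e$. Hence
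\[
\tilde\varphi(t_1,y)\le\varphi(t_1,y')+\theta\le z_2(t_1),
\]
as required.\qed

\end{document}
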